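# The Superlinear Convergence of Double-rank Minimization Algorithms at Singular Quartic Minima in Two Variables

Claude

*Autonomous unpublished manuscript*

This paper asks whether a singular Hessian at the solution forces the BFGS algorithm, with exact line searches, to converge only linearly. We consider convex functions of two variables with a unique minimizer, which are either quartic polynomials or analytic with a non-degenerate quartic term. If the Hessian vanishes at the solution, convergence is Q-superlinear from every start. If it has rank one and one cubic coefficient vanishes, convergence is R-superlinear from almost every start, and every exceptional run converges linearly with the ratio 0·6823…. Without the condition on the cubic coefficient, superlinear convergence is proved for an open set of starts.

## 1. Introduction

The algorithm of Broyden (1970), now called BFGS, minimizes a function $F$ with gradient $f$ as follows. From $x_k$ it takes the step $s_k=x_{k+1}-x_k$ that minimizes $F$ exactly in the direction

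$$p_k=-H_kf_k. \tag{1.1}$$

With $y_k=f_{k+1}-f_k$, it then replaces the positive definite matrix $H_k$ by

$$H_{k+1}=\Pi_kH_k\Pi_k^T+\frac{s_ks_k^T}{s_k^Ty_k},\qquad \Pi_k=I-\frac{s_ky_k^T}{s_k^Ty_k}. \tag{1.2}$$

Of Broyden's fifteen test problems, only Powell's quartic clearly favoured the older DFP algorithm. Its Hessian is singular at the solution. Broyden argued that his algorithm, being close to Newton's method, could be expected to share the weakness of that method on such problems. Dixon (1972) later showed that the two algorithms generate the same points when the searches are exact, so the singularity alone cannot explain a difference between them. The underlying question remains. On smooth uniformly convex functions these points converge superlinearly (Powell, 1971). Is that property lost, as it is for Newton's method, when the Hessian at an isolated minimizer is singular?

The rates known for singular problems are linear or slower. Decker & Kelley (1985) obtained linear convergence of Broyden's rank-one method at a class of singular roots. Jin, Ren, Ho & Mokhtari (2022) showed that BFGS with unit steps and an exact initial Hessian minimizes $|Ax-b|^4$ with the limiting ratio 0·755. For general smooth convex functions, Ding, Jin, Yang & Zhou (2026) bound the error in $F$ by $O(1/k)$ under Wolfe searches. Their linear bound requires the Polyak–Łojasiewicz inequality, which fails at the minima considered here. Newton's method can be accelerated at singular roots by specially designed steps (Kelley & Suresh, 1983; Griewank, 1985), but we know of no superlinear result for the unmodified BFGS algorithm at an isolated singular minimizer.

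In this paper we prove such results for convex functions of two variables, under conditions stated in Section 2. When the Hessian at the solution is zero we show that the ratios of successive function errors have a finite sum. The proof uses the quantity

$$\phi=\frac{|p|\,|f|}{|p^Tf|}, \tag{1.3}$$

which Broyden introduced to estimate the condition number of $H$. Measured in a suitable norm, $\phi$ decreases at every iteration after the first on any positive definite convex quartic form. When the Hessian has rank one and one cubic coefficient vanishes, we show that the only alternative to superlinear convergence is a single unstable zigzag. We end with examples, one of which shows that the first result fails in three variables.

## 2. The Iteration in Two Variables

We assume that $F$ is convex and real analytic on $\mathbb R^2$, that the origin is its only minimizer, and that $F(0)=0$. Its level sets are then bounded. It is also strictly convex, since an analytic function that is affine on a segment is affine on the whole line. Write

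$$F=Q+C+R+O(|x|^5), \tag{2.1}$$

where $Q,C,R$ are forms of degrees two, three and four, and let $N$ be the null space of $Q$. We shall use two conditions.

**(A)** $C(x+n)=C(x)$ for all $x$ and all $n\in N$.

**(B)** Either $F=Q+C+R$, or $n^T\nabla^2R(x)n>0$ for all non-zero $x$ and all non-zero $n\in N$.

If $Q=0$ then $C=0$, because $F\ge0$, so (A) is automatic. Both conditions hold whenever $F$ is a quadratic form plus a quartic form, as Powell's function is.

A *start* is a pair $(x_0,H_0)$ with $H_0$ positive definite, and "almost every" refers to Lebesgue measure on these pairs. Statements about rates concern runs that do not terminate. We write $F_k=F(x_k)$ and use $|\cdot|$ for the Euclidean norm. The notation $a\asymp b$ means that $a/b$ lies between positive constants. Within a single iteration we omit the subscript $k$ and write $\pm$ for $k\pm1$.

Exact searches and the equation $H_{k+1}y_k=s_k$ give

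$$f_{k+1}^Ts_k=0,\qquad y_k^Ts_{k+1}=0. \tag{2.2}$$

In the plane it follows that $f_{k+2}$ is parallel to $y_k$. It also follows that a run is determined by its *state*, by which we mean the current point together with the line of search. This reduction is classical (Powell, 1972, 2000), and our results apply to any algorithm that satisfies (2.2).

The following lemma is essentially known. Convergence was proved by Powell (1972), and the Euclidean form of the identity appears, for example, in Liu, Li & Wen (2026, Lemma 3.1).

**LEMMA 1.** *For any norm $\|\cdot\|_*$ put*

$$\phi_k=\frac{\|f_k\|_*\|f_{k+1}\|_*}{|\det(f_k,f_{k+1})|}.$$

*Then $\phi_k$ is finite, is bounded away from zero, and satisfies*

$$\phi_{k+1}=\phi_k\,\|y_k\|_*/\|f_k\|_*. \tag{2.3}$$

*Moreover $x_k\to0$.*

*Proof.* The determinant is non-zero because $f_k^Ts_k\ne0=f_{k+1}^Ts_k$, and it is at most a constant times the product of the norms. Replacing $f_{k+2}$ by $y_k$ in the definition of $\phi_{k+1}$ gives (2.3).

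Any limit $(x,x')$ of pairs $(x_k,x_{k+1})$ has $F(x)=F(x')$ and $f(x')^T(x-x')=0$. Strict convexity gives $x=x'$, so $y_k\to0$. If $F_k$ had a positive limit, $f_k$ would be bounded away from zero and (2.3) would give $\phi_k\to0$, which is impossible. ∎

For the Euclidean norm, $\phi_k$ is the quantity (1.3), since $p_k$ is orthogonal to $f_{k+1}$.

## 3. The Case of a Zero Hessian

Suppose that $Q=0$ and that (B) holds. Then $R$ is convex and positive definite.

Such a form is a sum of fourth powers of linear forms (see Reznick, 2011). To see this, factorize it into two positive definite quadratics and diagonalize them simultaneously. After scaling, it becomes $u^4+6\lambda u^2v^2+v^4$. Convexity at $(1,0)$ and $(1,1)$ gives $0\le\lambda\le1$, and the form equals

$$(1-\lambda)(u^4+v^4)+\tfrac12\lambda\{(u+v)^4+(u-v)^4\}.$$

We may therefore write $4R(x)=\sum\ell(x)^4=\|x\|^4$, where the sum is over finitely many linear forms $\ell$. Let $\|\cdot\|_*$ be the dual norm, and put

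$$[abcd]=\sum\ell(a)\ell(b)\ell(c)\ell(d),$$

with repeated arguments written as powers. Then $\nabla R(x)^Ta=[x^3a]$, and Hölder's inequality gives

$$\|\nabla R(x)\|_*=\|x\|^3,\qquad \Big\|\sum c_\ell\,\ell\Big\|_*^{4/3}\le\sum|c_\ell|^{4/3}. \tag{3.1}$$

The main step is an inequality for two consecutive searches on $R$.

**LEMMA 2.** *Let $x_-\ne x\ne x_+$ and $x\neq0$. Suppose that the gradients $g_-,g,g_+$ of $R$ at these points satisfy*

$$g^T(x-x_-)=0,\qquad g_+^T(x_+-x)=0,\qquad (g-g_-)^T(x_+-x)=0.$$

*Then*

$$\|g_+-g\|_*^{4/3}\le\|x\|^4-\tfrac1{12}\|x_+\|^4. \tag{3.2}$$

*Proof.* Put $z=x_+$ and $w=x-z$. The result is immediate if $z=0$. Otherwise $[z^3w]=0$ shows that $z$ and $w$ are independent. Scale the points so that $[w^4]=1$, and write

$$\mu=[zw^3],\quad m=[z^2w^2],\quad M=[z^4],\quad \nu=m-\mu^2,\quad a=z-\mu w.$$

Expansion gives

$$[aw^3]=0,\qquad [a^2w^2]=\nu\ge0,\qquad [a^3w]=-\mu^3-3\mu\nu, \tag{3.3}$$

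$$B:=g^Tw=1+3\mu+3m,\qquad g^Ta=M+3(\nu-m\mu). \tag{3.4}$$

Here $B=(g-g_+)^Tw$ is positive by strict convexity. We first show that

$$\nu\ge m\mu. \tag{3.5}$$

Suppose not. Then $\mu>0$. Also $\nu>0$, since otherwise $\ell(a)\ell(w)=0$ for every $\ell$, contrary to the last equation of (3.3).

Put $\eta=g^Ta/B$ and $e=a-\eta w$. Then $g^Te=0$, so $x-x_-$ is a non-zero multiple of $e$. The third hypothesis now says that the quadratic form $p\mapsto[p^2ew]$ has mean zero on the segment from $x_-$ to $x$. This form is therefore not definite. Computing its determinant in the basis $e,w$ from (3.3), we obtain

$$[e^3w][ew^3]-[e^2w^2]^2=\nu\eta^2+(\mu^3+3\mu\nu)\eta-\nu^2\le0. \tag{3.6}$$

We next bound $\eta$ from below. The vector $c=mw-\mu z$ has $[z^2wc]=m^2$ and $[w^2c^2]=m\nu$, so Cauchy's inequality gives $M\ge m^3/\nu$. Put $\tau=\nu/\mu^2>0$ and $\rho=m\mu/\nu>1$. Then $m=\mu^2(1+\tau)$ and $\mu=\rho\tau/(1+\tau)$, and (3.4) yields

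$$\eta\ge\mu\tau^2\,\frac{1+(\rho-1)^3+\rho^3\tau}{1+\tau+3\rho\tau+3\rho^2\tau^2}\ge\frac{\mu\tau^2}{1+3\tau}.$$

The second inequality holds because, on cancelling $\mu\tau^2$ and clearing denominators, the difference is

$$(\rho-1)^3(1+3\tau)+\tau(\rho-1)^2(\rho+2)+3\tau^2\rho^2(\rho-1)>0.$$

Thus $\eta>0$ and

$$(\mu^3+3\mu\nu)\eta=\mu^3(1+3\tau)\eta\ge\mu^4\tau^2=\nu^2.$$

This contradicts (3.6) and proves (3.5).

Now consider the gradients $g-\theta g_+$ for real $\theta$. Each takes the value $B$ on $w$, so each has norm at least $B$. The one that vanishes on $a$ is $B\nabla R(w)$, whose norm is exactly $B$. Since $g_+^Ta=M$, it occurs at

$$\theta=1+3(\nu-m\mu)/M\ge1.$$

The convex function $\theta\mapsto\|g-\theta g_+\|_*$ is therefore non-increasing for $\theta\le1$.

For real cube roots we have $|\alpha^{1/3}-\beta^{1/3}|\le2^{2/3}|\alpha-\beta|^{1/3}$, and integration gives

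$$|\alpha-\beta|^{4/3}\le|\alpha|^{4/3}-\tfrac43\alpha^{1/3}\beta+2^{2/3}|\beta|^{4/3}.$$

Take $\alpha=\ell(x)^3$ and $\beta=\ell(z)^3/4$, and sum over $\ell$. Using (3.1) and $[xz^3]=M$, we find

$$\|g-g_+\|_*^{4/3}\le\|g-\tfrac14g_+\|_*^{4/3}\le\|x\|^4-\tfrac13M+\tfrac14M.$$

This is (3.2). ∎

**THEOREM 1.** *Let $F$ be as in Section 2, with $Q=0$, and let* (B) *hold. Then every non-terminating run satisfies*

$$K:=\sum_{k\ge0}F_{k+1}/F_k<\infty. \tag{3.7}$$

*Consequently $|x_{k+1}|/|x_k|\to0$, and $F_k\le(K/k)^kF_0$ for $k\ge1$.*

*Proof.* Define $\phi_k$ by the dual norm above. If $F=R$, then (2.3), (3.1) and Lemma 2 give, for $k\ge1$,

$$\log\frac{\phi_{k+1}}{\phi_k}\le\frac34\log\Big(1-\frac{F_{k+1}}{12F_k}\Big)\le-\frac{F_{k+1}}{16F_k}. \tag{3.8}$$

Since $\phi_k$ is bounded away from zero, (3.7) follows.

Under the other alternative in (B), it suffices to show that (3.8) holds for large $k$ with a summable error. Near the origin $f-\nabla R=O(|x|^4)$, and the Hessians of $F$ and $R$ have both eigenvalues of order $|x|^2$. Their means over a segment $[a,b]$ therefore have both eigenvalues of order $|a|^2+|b|^2$.

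It follows that the cosine of the angle between $s_{k-1}$ and $y_{k-1}$ is bounded away from zero. By (2.2) this is also the cosine of the angle between $s_k$ and $-f_k$. The search thus reduces $F$ by at least a constant times $|f_k|^2/|x_k|^2\asymp F_k$. Hence $F_k$ decreases geometrically, $|s_k|\asymp|x_k|$, and $|y_k|\asymp|x_k|^3$.

Put $\delta=|x_{k-1}|$, and let $\tilde x$ minimize $R$ on the line through $x_{k-1}$ and $x_k$. The derivative of $R$ along this line at $x_k$ is $O(|x_k|^4)$. So $\tilde x-x_k=O(|x_k|^2)$, and

$$\nabla R(\tilde x)-\nabla R(x_{k-1})=y_{k-1}+O(\delta^4).$$

The line through $\tilde x$ orthogonal to this vector makes an angle $O(\delta)$ with $s_k$. It therefore contains a point within $O(\delta|x_k|)$ of $x_{k+1}$, at which the derivative of $R$ along it is $O(\delta|x_k|^3)$. By the estimate for the mean Hessian, the minimizer $\tilde x_+$ of $R$ on this line satisfies

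$$\tilde x_+-x_{k+1}=O(\delta^{1/3}|x_k|).$$

Applying Lemma 2 to $x_{k-1},\tilde x,\tilde x_+$ gives

$$\big(\|y_k\|_*/\|f_k\|_*\big)^{4/3}\le1-\frac{F_{k+1}}{12F_k}+O(|x_{k-1}|^{1/3}).$$

The last term is summable, so (3.7) holds.

The remaining assertions follow from $F\asymp|x|^4$ and the inequality of the arithmetic and geometric means. ∎

## 4. The Case of a Hessian of Rank One

Suppose now that $Q$ has rank one and that $R$ does not vanish identically on $N$. The latter condition follows from (B).

Choose coordinates $x=(u,v)$ with $Q=\frac12u^2$. The function $F_{vv}$ is non-negative and vanishes at the origin, so it has no linear part. Hence

$$C=\kappa u^2v+\kappa'u^3,$$

and (A) says exactly that $\kappa=0$. By scaling $v$ and adding to it a multiple of $u$, we arrange that

$$R=\tfrac14v^4+u^2(\kappa_1v^2+\kappa_2uv+\kappa_3u^2).$$

Thus

$$F=\Psi(v)+u\,\Omega(v)+u^2\{\tfrac12+\Theta(u,v)\}, \tag{4.1}$$

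where $\Psi=\frac14v^4+O(v^5)$, $\Omega=O(v^4)$ and $\Theta(0,0)=0$. In particular $F\asymp u^2+v^4$ near the origin. The scaled function

$$G_\lambda(U,V)=\lambda^{-4}F(\lambda^2U,\lambda V) \tag{4.2}$$

extends analytically to $\lambda=0$, with $G_0=\frac12U^2+\frac14V^4$.

For a state with $v\ne0$ and search direction parallel to $(\sigma,1)$, where $\sigma\ne0$, define

$$T=\frac u{\sigma v},\qquad W=\frac{v^2}{\sigma^2},\qquad \varepsilon=|\sigma|+\frac{v^2}{|\sigma|}\ge2|v|.$$

We also put $b=v_+/v$ and $S=S(b)=1+b+b^2$. The sign $\doteq$ denotes equality up to a factor $1+O(\varepsilon)$, uniformly in $T$ and $W$.

**LEMMA 3.** *If $0<T\le\frac12$ and $\varepsilon$ is sufficiently small, then $0<b<1-T$ and*

$$\xi:=1-T-b\doteq Wb^3. \tag{4.3}$$

*If in addition $J:=\kappa v(T-\xi)/W\ge-\frac12$, then*

$$\sigma\sigma_+\doteq-v^2(S+J),\qquad T_+\doteq\frac{b^2}{S+J},\qquad WW_+\doteq\frac{b^2}{(S+J)^2}. \tag{4.4}$$

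*In particular $v_+^2/|\sigma_+|\doteq T_+|\sigma|$.*

*Proof.* The points of the search line are $(\bar u,\bar v)=(\sigma v(T-1+\beta),\beta v)$. For $0\le\beta\le1$ they satisfy $|\bar u|\le|\sigma v|$ and $|\bar v|\le|v|$. At such points (4.1) gives

$$\begin{aligned}\sigma F_u+F_v&=\Psi'+\sigma\Omega+\bar u\{\sigma(1+2\Theta+\bar u\Theta_u)+\Omega'+\bar u\Theta_v\}\\&=\bar v^3(1+O(\varepsilon))+\sigma\bar u(1+O(\varepsilon)).\end{aligned}$$

This changes sign between $\beta=0$ and $\beta=1-T$. At its unique zero $\sigma u_+\doteq-v_+^3$, which is (4.3).

The means of $F_{uu}$, $F_{uv}$ and $F_{vv}$ over the step are respectively

$$1+O(\varepsilon),\qquad \kappa\sigma v(T-\xi)+O(v^2),\qquad v^2(S+O(\varepsilon)).$$

Hence $y$ is parallel to $\big(\sigma(1+O(\varepsilon)),\ v^2(S+J+O(\varepsilon))\big)$. The first relation in (4.4) follows from $y^Ts_+=0$. The others follow from it and from $\sigma u_+\doteq-v_+^3$. ∎

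Until Theorem 3 we assume (A), so that $J=0$. Call a run *regular* if $0<T_k\le\frac12$ for all large $k$ and $\varepsilon_k\to0$.

**LEMMA 4.** *Any run that reaches a state with $0<T\le\frac12$ and sufficiently small $\varepsilon$ is regular.*

*Proof.* While Lemma 3 applies, $T_+\le\frac13+O(\varepsilon)\le\frac12$. Moreover

$$|\sigma_{k+2}/\sigma_k|\doteq T_{k+1}S(b_{k+1})\le1-(1-T_{k+1})^3\le\tfrac78.$$

Therefore

$$|\sigma_{k+1}|\le4\varepsilon_k,\qquad |\sigma_{k+2}|\le\tfrac9{10}|\sigma_k|,\qquad \varepsilon_{k+1}\le|\sigma_k|+|\sigma_{k+1}|. \tag{4.5}$$

By induction $\varepsilon_k$ never exceeds five times its value at the given state, and it tends to zero. ∎

Let $b_*=0{\cdot}6823\ldots$ be the real root of $b^3+b=1$.

**LEMMA 5.** *A regular run satisfies either*

$$v_{k+1}/v_k\to b_*,\qquad u_{k+1}/u_k\to-b_*^2, \tag{4.6}$$

*or*

$$F_{k+1}/F_k\to0,\qquad \frac{\log|x_{k+2}|}{\log|x_k|}\to\frac53. \tag{4.7}$$

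*The second alternative holds if the state in Lemma 4 has $W$ sufficiently large.*

*Proof.* By (4.3), $b\ge\frac14$ when $W\le1$, and $b\asymp W^{-1/3}$ when $W\ge1$. In the first case $W_+\asymp1/W$. So if $\log W_k$ is unbounded, $W_k$ takes arbitrarily large values.

When $W_k$ is large, (4.4) gives

$$T_{k+1}\asymp W_k^{-2/3},\qquad W_{k+1}\asymp W_k^{-5/3},\qquad W_{k+2}\asymp W_k^{5/3}. \tag{4.8}$$

Starting from a sufficiently large $W_k$, it follows that $\log W_{k+2j}=L(5/3)^j+O(1)$ for some $L>0$. Summing the logarithms of the ratios $b$, we find that both $\log|v_{k+2j-1}|$ and $\log|v_{k+2j}|$ equal

$$-\tfrac12L(5/3)^j+O(j).$$

Since $|u|\le|\sigma v|$, this proves the second limit in (4.7). Also $F\asymp v^4(1+T^2/W)$, so the two steps in (4.8) reduce $F$ by factors of order $W_k^{-1}$ and $W_k^{-1/3}$. This proves the first limit.

Suppose instead that $\log W_k$ is bounded. Then $b_k$ stays in a compact subset of $(0,1)$. By a diagonal argument, every limit point of $(T_k,W_k,b_k)$ belongs to a doubly infinite solution of

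$$b_j+W_jb_j^3=1-T_j,\qquad T_{j+1}=\frac{b_j^2}{S(b_j)},\qquad W_jW_{j+1}=\frac{b_j^2}{S(b_j)^2}, \tag{4.9}$$

with $0<b_j<1$ and $\log W_j$ bounded. One solution is the constant $b_j=b_*$, $T_j=T_*=b_*^4$, $W_j=W_*=b_*^3$. We show that there is no other. Put

$$t_j=(-1)^j(T_j-T_*),\quad w_j=(-1)^j\log(W_j/W_*),\quad \beta_j=(-1)^{j+1}(b_j-b_*).$$

The functions $b^2/S$ and $b/S$ increase strictly on $(0,1)$, while the first equation of (4.9) makes $b$ decrease with $T$ and with $W$. This has three consequences.

(i) Both $t_{j+1}$ and $w_{j+1}-w_j$ have the sign of $\beta_j$.

(ii) If $t_j,w_j\ge0$ then $\beta_j\ge0$, and likewise with all signs reversed.

(iii) If $w_j$ converges as $j\to\infty$ or as $j\to-\infty$, its limit is zero. For then $b_j\to b_*$, whence $T_j\to T_*$ and $W_j\to W_*$.

If $w_j\ne0$ and $t_jw_j\ge0$, then (i) and (ii) show that the later terms of $w$ move monotonically away from zero. Since they are bounded, this contradicts (iii). Thus $w_j\ne0$ implies $t_jw_j<0$. By (i), $w_{j-1}$ then has the same sign as $w_j$ and a larger modulus. Repeating this step contradicts (iii) as $j\to-\infty$. Hence $w$ vanishes identically and the solution is constant.

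It follows that $(T_k,W_k,b_k)\to(T_*,W_*,b_*)$. Since $u_+/u=-\xi/T$, we obtain (4.6). ∎

We next show that a run which avoids the regular states must converge superlinearly.

**LEMMA 6.** *If* (A) *and* (B) *hold and $F_{k+2}/F_k$ does not tend to zero, the run is regular.*

*Proof.* Near the origin,

$$F_{vv}\asymp3v^2+2\kappa_1u^2,\qquad F_{uv}=O(F_{vv}),\qquad F_v=O(|x|F_{vv}). \tag{4.10}$$

These relations are immediate if $\kappa_1>0$. Otherwise (B) makes $F$ a quartic polynomial, and convexity forces $\kappa_1=0$. It then forces $\kappa_2=0$, since $F_{uv}$ must vanish where $F_{vv}$ does. In this case $F_v=v^3$, and (4.10) again holds.

The first relation in (4.10) compares $F_{vv}$ with a non-negative quadratic. Its value at an end of a segment is therefore at most a constant times its mean over the segment.

Take a subsequence on which $F_{k+2}/F_k$ is bounded away from zero, and use the coordinates (4.2) with $\lambda=F_k^{1/4}$. For $j=0,1,2$ we may assume that the scaled points $x_{k+j}$ converge to $X_j=(U_j,V_j)\ne0$. We may also assume that the scaled search directions, normalized to unit length, converge to $D_j$. For $j=0,1$, the point $X_{j+1}$ minimizes $G_0$ on the line through $X_j$ in the direction $D_j$, and

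$$D_{j+1}^T\operatorname{diag}(1,c_j)D_j=0,\qquad c_j=V_j^2+V_jV_{j+1}+V_{j+1}^2. \tag{4.11}$$

Suppose that $D_0=\pm(1,0)$. Then $U_1=0$ and $D_1=\pm(0,1)$. This gives $X_2=0$, a contradiction.

Suppose that $D_0=\pm(0,1)$. Then $V_1=0$ and $U_1\ne0$, so $|x_{k+1}|=o(\lambda)$ and $|F_u(x_{k+1})|\asymp\lambda^2$. Also $\sigma_k\to0$. Let $c>0$ be the mean of $F_{vv}$ over step $k$. By (4.10),

$$\sigma_k=-F_v(x_{k+1})/F_u(x_{k+1})=o(c/\lambda),$$

and the mean of $F_{uv}$ is $O(c)$. Thus $y_k$ is parallel to $(o(1/\lambda),\,1+o(1))$. In the scaled coordinates this gives $D_1=\pm(1,0)$, and again $X_2=0$.

Hence $D_0$ is parallel to $(\Sigma_0,1)$ with $\Sigma_0\ne0$. The equation $\Sigma_0U_1+V_1^3=0$ gives $U_1V_1\ne0$. By (4.11), $D_1$ is parallel to $(\Sigma_1,1)$, where $\Sigma_1=-c_0/\Sigma_0\neq0$. The same argument applies to the next step.

The quantities $T$ and $W$ are unchanged by the scaling, so $T_{k+1}\to V_1^2/c_0\in(0,\frac43]$. The limiting search satisfies the first equation of (4.9), so the non-zero ratio $b=V_2/V_1$ lies in $[-\frac13,1)$. Therefore

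$$T_{k+2}\to b^2/S(b)\in(0,\tfrac13),\qquad \varepsilon_{k+2}=O(\lambda).$$

Lemma 4 now applies. ∎

**THEOREM 2.** *Let $F$ be as in Section 2, with $Q$ of rank one, and let* (A) *and* (B) *hold. Every non-terminating run has exactly one of the following properties:*

(a) *$F_{k+2}/F_k\to0$, and hence $|x_k|^{1/k}\to0$;*

(b) *the run zigzags as in* (4.6), *and $|x_{k+1}|/|x_k|\to b_*$.*

*Runs of type* (b) *exist, but their starts form a set of measure zero. The sharper conclusion* (4.7) *holds on a non-empty open set of starts. If $F$ is the sum of a function of $u$ and a function of $v$, it holds for every run of type* (a).

*Proof.* The alternative follows from Lemmas 5 and 6. For the open set, take the states with $0<T<\frac12$, $\varepsilon$ small and $W$ large. Every state whose line is not tangent to the level curve arises from some $H_0$.

To study type (b), use the coordinates $(T,Z,v)$, where $Z=\sigma/v$, so that $W=Z^{-2}$. With $\lambda=v$ in (4.2), one iteration is a search on $G_v$ from $(TZ,1)$ in the direction $(Z,1)$. By the implicit function theorem, the map from a state to its successor extends analytically to neighbourhoods of

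$$P_\pm=(T_*,\pm W_*^{-1/2},0).$$

It interchanges these two points.

In the coordinates $(T,\log W,v)$ its derivative at either point is block triangular. One block is the scalar $b_*$. By (4.9) the other is $-E$, where

$$E=\begin{pmatrix}\gamma_1\alpha_1&\gamma_1\alpha_2\\ \gamma_2\alpha_1&1+\gamma_2\alpha_2\end{pmatrix}.$$

Here $\alpha_1=-\partial b/\partial T$, $\alpha_2=-\partial b/\partial\log W$, $\gamma_1=(b^2/S)'$ and $\gamma_2=2(\log(b/S))'$ are all positive. Since

$$\det E=\gamma_1\alpha_1>0,\qquad \det(I-E)=-\gamma_2\alpha_2<0,$$

one eigenvalue of $E$ lies in $(0,1)$ and the other exceeds one. Thus $P_\pm$ are hyperbolic fixed points of the second iterate, with two-dimensional stable subspaces.

By the stable manifold theorem (see Shub, 1987), the states whose orbits remain near such a point form a surface tangent to its stable subspace, and these orbits converge to it. The surfaces are not contained in the plane $v=0$, since that plane contains the unstable direction. Hence runs of type (b) exist. By the proof of Lemma 5, every such run eventually lies on these surfaces, which have measure zero.

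We must still show that the predecessors of a null set of states form a null set. A state whose search ends at $z\ne0$ has the direction $f(z)^\perp$ and the point

$$x=z+tf(z)^\perp,\qquad t\ne0,$$

where $\perp$ denotes rotation through a right angle. Its successor has the point $z$ and the direction $(f(x)-f(z))^\perp$. Both states depend analytically on $(z,t)$. The map from $(z,t)$ to the successor is a local diffeomorphism except where

$$\det\big(f(x)-f(z),\ \nabla^2F(x)f(z)^\perp\big)=0.$$

If this analytic function vanished identically, scaling would show that the same was true for $G_0$. The points $z=(1,1)$ and $x=(2,0)$ show that it is not. Its zeros therefore form a null set. It follows that the parameters $(z,t)$ leading to a null set of successors form a null set, and so do the corresponding predecessors.

We now take the union over the number of iterations. Since the map from starts with $x_0\neq0$ to states is a submersion, the starts of type (b) have measure zero.

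Finally let $F=\Phi(u)+\Psi(v)$. A search parallel to an axis leads to termination at the next search. So in a non-terminating run, $\sigma_k$, $u_k$ and $v_k$ are finite and non-zero for $k\ge1$. Since $\Phi''=1+o(1)$ and $\Psi''=3v^2(1+o(1))$, equations (4.3) and (4.4) hold with factors $1+o(1)$ for any values of $T$ and $\varepsilon$.

For large $k$ these equations give in turn $0<T_{k+1}\le\frac43+o(1)$, then $-\frac12<b_{k+1}<1$, and then $0<T_{k+2}\le\frac13+o(1)$. The inequalities (4.5) follow as before. The run is therefore regular, and Lemma 5 applies. ∎

Superlinear convergence also occurs when the term $\kappa u^2v$ is present, although our conclusion is then weaker.

**THEOREM 3.** *Let $F$ be as in Section 2, with $Q$ of rank one and $R$ not identically zero on $N$. Then, without* (A) *or* (B), *there is a non-empty open set of starts for which $|x_{k+2}|/|x_k|\to0$.*

*Proof.* Take a state with $0<T<\frac12$, $\varepsilon$ small, $W$ large and $\kappa v\ge0$. At the first step $J=O(\varepsilon)$, so Lemma 3 gives

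$$b\asymp W^{-1/3},\quad T_+\asymp W^{-2/3},\quad W_+\asymp W^{-5/3},\quad |\sigma_+|\le\tfrac54v^2/|\sigma|,$$

and $\varepsilon_+\le\frac54\varepsilon$.

At the second step $\xi_+=O(W_+)<T_+$. Hence $J_+\ge0$ and $J_+=O(|v|W^{2/3})$. Lemma 3 applies again and gives $0<T_{++}\le\frac13+O(\varepsilon)$, together with

$$|\sigma_{++}|=O(W^{-2/3}+|v|)\,|\sigma|,\qquad v_{++}^2/|\sigma_{++}|\doteq T_{++}|\sigma_+|.$$

Thus $\varepsilon_{++}\le\frac12\varepsilon$. For a fixed $c>0$ we also have

$$W_{++}\asymp\frac{W^{5/3}}{(1+J_+)^2},\qquad\text{so that}\qquad W_{++}\ge\min(2W,\ c/v^2).$$

The sign of $v$ is unchanged, so all the hypotheses are reproduced after two steps. Along alternate iterations $W\to\infty$ and hence $b\to0$. Since always $0<b<1$ and $|x|\asymp|v|$, the result follows. ∎

## 5. Examples

For $F=\frac12u^2+\frac14v^4$, substitution in (2.2) shows that

$$x_k=\big(b_*^{5/2}(-b_*^2)^k,\ b_*^k\big)$$

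is an exact zigzag. By Theorem 2, every non-terminating run that does not approach this pattern has two-step order $5/3$.

Next take $F=\frac14|x|^4$, now allowing three variables. After rotation and scaling, suppose that $x=e_1$ and

$$H=d_1qq^T+d_2(e_2+cm\,e_3)(e_2+cm\,e_3)^T+De_3e_3^T.$$

Here $q=ce_1+re_2$ with $r^2+c^2=1$, and $r,c,d_1,d_2,D$ are positive. Put $n=re_1-ce_2$. Then $x_+=rn$, $s=-cq$ and $y=-c(q+rc\,n)$, and (1.2) gives

$$H_+=c^2d_2\,aa^T+qq^T+De_3e_3^T,\qquad a=n-rc\,q-me_3.$$

Rescaling $x_+$ to unit length multiplies $H_+$ by $r^2$. In an orthonormal basis beginning with $n$ and $(a-n)/|a-n|$, the resulting matrix has the original form, with

$$\frac{r_+^2}{c_+^2}=r^2c^2+m^2,\qquad c_+m_+=\frac{rcm(1-D)}{r^2c^2+Dm^2},\qquad D_+=\frac{r^2D(r^2c^2+m^2)}{r^2c^2+Dm^2}. \tag{5.1}$$

The case $m=0$ is the problem in two variables. It gives $r_+^{-2}=r^{-2}+1+c^{-2}$, so every non-terminating run has

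$$|x_{k+1}|/|x_k|\sim(2k)^{-1/2}.$$

Theorem 1 therefore cannot be improved to any order greater than one.

In three variables, let $r=0{\cdot}702\ldots$ solve $(1-r^2)^2=r^5(2-r^2)$, and take

$$m^2=\frac{r^4(2-r^2)}{c^2},\qquad D=1-\frac{c^2}{r^2(2-r^2)}>0.$$

Then $r^2c^2+m^2=r^2/c^2$ and $r^2c^2+Dm^2=r^4/c^2$, so these values are fixed by (5.1). The run converges linearly with ratio $r$. Thus Theorem 1, as a statement about every start, is false in three variables.

## 6. Discussion

The two cases depend on different mechanisms. On a quartic form, inequality (3.8) shows that any iteration after the first which leaves a fixed fraction of $F$ must reduce $\phi$ by a fixed factor. Since $\phi$ is bounded below, this can happen only finitely often. The shape of the level curves is not by itself responsible, for Lewis & Overton (2008) proved that the same algorithm converges only linearly on $|x|$ in the plane.

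When the Hessian has rank one, a run satisfying (4.7) alternates between two kinds of step. One returns almost to the floor of the valley, and the other travels along the valley almost to the solution. Accelerated Newton methods for singular roots use a similar alternation by design. Here it arises unaided, because the zigzag, in which all steps are alike, is unstable.

Three matters are left open. We have not proved the "almost every" assertion when $\kappa\ne0$, since $S+J$ in (4.4) may then approach zero on one side of the solution. We have not treated inexact searches or rounding errors. Nor have we determined the typical rate in more than two variables. In suitable coordinates Powell's function is $\zeta_1^2+\zeta_2^2+\zeta_3^4+\zeta_4^4$, so our theorems cover its singular restrictions to coordinate planes but not the function itself.

## 7. Conclusions

A singular Hessian at the solution does not by itself reduce BFGS with exact searches to linear convergence. In particular, suppose that a convex function of two variables has a unique minimizer and is the sum of a singular quadratic form and a quartic form. Then almost every start leads to termination or to R-superlinear convergence. If the quadratic form is zero there are no exceptional starts, and if it has rank one every exceptional run has the limiting ratio $b_*$.
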